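# Exact Minimax Exponents for Individual Prediction in Spline-based Heterogeneous Functional Logistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous functional logistic models give each subject its own coefficient function but observe only one binary outcome per subject. We determine how well such data predict a further outcome of the same subject, relative to an oracle that knows the distribution of the coefficients. We assume a common intercept $\alpha$ and spline coefficients of fixed dimension that are independent of the covariates and have a bounded weak $q$th moment. The number of subgroups is unrestricted.

For $\alpha\ne0$ and nondegenerate Gaussian covariates, the minimax regret is $(\log n)^{-z(1+4\varphi/\pi)+o(1)}$, although the population risk is estimable at a polynomial rate. Here $\varphi=\arctan(\pi/|\alpha|)$, and $z$ is determined by $q$ and the zeros of two combinations of Hurwitz zeta functions. If also $q>1$, the minimax Wasserstein error for the distributions of linear effects is $(\log n)^{-\min(1,\,1/2+2\varphi/\pi)+o(1)}$. A constrained least squares estimator attains both exponents.

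We also treat bounded designs with positive density near the origin. For these designs and bounded coefficients, polynomial regret is possible exactly when $\alpha$ satisfies a Diophantine condition, which holds almost everywhere but fails on a dense set. Finally, under the same design assumptions, a separately varying continuous covariate with a nonzero common effect restores polynomial regret for every $\alpha$.

## 1 Introduction

Wearable devices record the daily activity curves of very large cohorts, and there is good reason to expect that the same activity affects different people differently. Functional mixture regression (Yao et al., 2011) and pairwise fusion (Ma and Huang, 2017) describe such differences through latent subgroups. Sun et al. (2026) fit subject-specific coefficient functions, with a common intercept and an unspecified number of subgroups, to dementia diagnoses in the UK Biobank. They assess the fit by future-day prediction, with individualized advice as the eventual goal. This raises a basic question: how much can a large cohort teach us about an individual when each member contributes one binary outcome?

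After spline expansion, the model is a random coefficient logit. Fox et al. (2012) prove identification results for it, using in particular the derivatives of the logistic function at the intercept. Fox et al. (2016) study least squares estimation, and Escanciano (2016) shows that the distribution function of the coefficients is not regularly estimable. Most recently, Li et al. (2026) estimate the regression function of a $d$-dimensional logistic mixture with squared error $n^{-2q/(2q+d)}$, up to logarithms, under a weak $q$th moment and a bounded design. Jiang and Guntuboyina (2021) treat conditional densities for Gaussian outcomes, and Gaillac and Gautier (2019) obtain minimax rates for the coefficient density in the linear model. These works do not give the rate of individual prediction.

Individual prediction is an empirical Bayes problem. Without covariates, the Bayes rule for a binary outcome is not identified (Robbins, 1956). In the normal and Poisson models it is identified, and polynomial rates for the observed distribution lead to polynomial regret when the prior has enough moments (Jiang and Zhang, 2009; Shen and Wu, 2022; Chen and Wu, 2026). One might expect the logistic model to behave in the same way once covariates identify it.

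In this paper, we show that it does not. All upper bounds concern a fixed spline dimension and light-tailed covariates with positive density near the origin. There are four contributions.

First, for every nonzero intercept and every weak moment class, we find the exact exponent of the minimax regret. The regret is a power of $1/\log n$, however many moments are assumed. Second, for $q>1$, we find the exact exponent for estimating the distributions of linear effects. With Gaussian covariates it changes form at $|\alpha|=\pi$, and rarer outcomes are harder. Third, for bounded coefficients and covariates, we characterize the intercepts that allow polynomial regret. Diophantine conditions also govern boxcar deconvolution (Johnstone and Raimondo, 2004), but to our knowledge they have not been connected with rates in the logit. Fourth, we show that a continuous covariate with a nonzero common effect restores polynomial regret. Unlike the special regressor of Lewbel (2000), it needs to vary only over a short interval.

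Section 2 introduces the model and the estimator, Section 3 states the theorems, and Section 4 discusses them. Complete proofs follow in the Supplementary Materials.

## 2 Methodology

### 2.1 Heterogeneous Functional Logistic Model

Let $Z_i(t)$ be the functional predictor of subject $i$. Let its coefficient function be $\beta_i^T\mathbf B(t)$, where $\mathbf B(t)$ is a vector of $d$ spline basis functions. Put $X_i=\int\mathbf B(t)Z_i(t)\,dt$. Several predictors are handled by stacking these vectors. With $\sigma(u)=1/(1+e^{-u})$, the model is

$$
\Pr(Y_i=1\mid X_i,\beta_i)=\sigma(\alpha+X_i^T\beta_i),\qquad i=1,\dots,n. \tag{1}
$$

Subjects are independent and identically distributed. The coefficient $\beta_i$ is independent of the covariates and has an unknown distribution $G$. Subgroups correspond to atoms of $G$. For $q,R>0$, define

$$
\mathcal G_q=\{G:\ G(|\beta|>t)\le(R/t)^q\text{ for all }t>0\}.
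$$

Let $\mathcal G_\infty$ be the set of distributions on $\{|\beta|\le R\}$. It is contained in every $\mathcal G_q$.

### 2.2 Future-day Prediction

One binary outcome cannot determine a subgroup label, because its likelihood ratio between two subgroups is finite. We therefore compare procedures with an oracle that knows $(\alpha,G)$.

Consider a new subject with coefficient $\beta$ and covariates $X,X'$ on two days. Given these, the outcomes $Y,Y'$ are independent and follow (1). We predict $Y'$ from $(X,Y,X')$. Note that $Y'$ is a new outcome, whereas the evaluation in Sun et al. (2026) reuses the training outcome. Define

$$
f(x)=\int\sigma(\alpha+x^T\beta)\,dG,\qquad g(x,x')=\int\sigma(\alpha+x^T\beta)\,\sigma(\alpha+x'^T\beta)\,dG.
$$

The function $f$ is the population risk. The oracle predictor is

$$
h(x,1,x')=\frac{g(x,x')}{f(x)},\qquad h(x,0,x')=\frac{f(x')-g(x,x')}{1-f(x)}. \tag{2}
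$$

For a predictor $\hat h$ trained on the $n$ subjects, the regret is its excess squared prediction error,

$$
\operatorname{Reg}(\hat h)=\mathbb E\{(\hat h-h)^2(X,Y,X')\mid\hat h\}.
$$

We also estimate the distribution $G^u$ of $u^T\beta$. Such linear effects include the coefficient function at a given time and the effect of any specified change in activity. The loss is

$$
\mathcal W(\hat G,G)=\sup_{|u|=1}W_1(\hat G^u,G^u),
$$

where $W_1$ is the Wasserstein distance on the line.

### 2.3 Constrained Least Squares Estimator

Given a class $\mathcal G$, let $(\hat\alpha,\hat G)$ minimize

$$
\frac1n\sum_{i=1}^n\Big\{Y_i-\int\sigma(\alpha+X_i^T\beta)\,dG(\beta)\Big\}^2 \tag{3}
$$

over $\mathbb R\times\mathcal G$, to within $1/n$. Substituting $(\hat\alpha,\hat G)$ gives $\hat f$, $\hat g$ and $\hat h$. The estimator does not use the true intercept, the covariate distribution or a number of subgroups.

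## 3 Theory

### 3.1 Exact Minimax Exponents

We begin with notation and conditions. The dimension, the intercept and the covariate distribution are fixed. Positive constants $c,C$ may change between occurrences, but do not depend on $n$ or $G$. Let $\kappa\in(1,\infty]$, with $1/\infty=0$.

**(C1)** $\Pr(|X|+|X'|>t)\le C\exp(-ct^\kappa)$ for all $t>0$. If $\kappa=\infty$, then $X$ and $X'$ are bounded.

**(C2)** The law of $X$ is at least $c\exp(-C|x|^\kappa)\,dx$ on $\mathbb R^d$. If $\kappa=\infty$, it is at least $c\,dx$ on a ball centered at the origin.

**(C3)** For some unit vector $v$ and some nondegenerate compact interval $I\subset(0,\infty)$, the law of $(v^TX,v^TX')$ is at least $c\,dt\,dt'$ on $I\times I$.

Every nondegenerate Gaussian law of $(X,X')$ satisfies these conditions with $\kappa=2$. Condition (C2) is used only for upper bounds, and (C3) only for lower bounds. The lower bounds involve only the projections on $v$. They therefore also apply to infinite-dimensional or nonnegative activity curves whose projections satisfy (C1) and (C3).

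For $m\ge0$, write $\pi(2m+1)+i|\alpha|=\rho_me^{i\psi_m}$ with $\psi_m\in[0,\pi/2)$. For $\operatorname{Re}s>0$, define

$$
D_0(s)=\sum_{m\ge0}\frac{\sin\{(s+1)\psi_m\}}{\rho_m^{s+1}},\qquad D_1(s)=\sum_{m\ge0}\frac{\cos\{(s+1)\psi_m\}}{\rho_m^{s+1}}.
$$

In terms of the Hurwitz zeta function, $D_1\pm iD_0=(2\pi)^{-s-1}\zeta_H\big(s+1,\tfrac12\mp\tfrac{i|\alpha|}{2\pi}\big)$. Put $a_r=\sigma^{(r)}(\alpha)/r!$ for integers $r\ge1$, and

$$
\varphi=\frac\pi2-\psi_0=\arctan\frac{\pi}{|\alpha|},\qquad \theta=\frac1\kappa+\frac{2\varphi}{\pi}.
$$

For $\alpha\ne0$, let

$$
z=\min\Big(\{\operatorname{Re}s:\ \operatorname{Re}s\ge q,\ D_0(s)D_1(s)=0\}\cup\{r:\ a_r=0\}\Big). \tag{4}
$$

Lemma 1 shows that the minimum exists and that $\min(q,2)\le z<\infty$. Finally, let $\mathcal R_n(\mathcal G)=\inf_{\hat h}\sup_{G\in\mathcal G}\mathbb E\operatorname{Reg}(\hat h)$, where the predictors may use the true $\alpha$.

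**Theorem 1.** *Suppose that (C1)–(C3) hold and $0<q<\infty$. If $\alpha\ne0$, then*

$$
\mathcal R_n(\mathcal G_q)=(\log n)^{-2z\theta+o(1)},
$$

*and the estimator (3) attains this exponent. If $\alpha=0$, then $\mathcal R_n(\mathcal G_q)\ge c$.*

The two factors in the exponent have different origins. The data resolve effects only down to size about $(\log n)^{-\theta}$. Each zero of $D_0D_1$ gives a power-law perturbation of $G$ that the population risk does not detect, and $z$ is the slowest decay that the class allows. Such a perturbation can start below the resolution limit and still change individual predictions by about $(\log n)^{-z\theta}$.

The same theorem holds over the finitely supported members of $\mathcal G_q$. These are weakly dense in the class, and the expected regret of a fixed $[0,1]$-valued predictor is weakly continuous in $G$.

**Theorem 2.** *Suppose that (C1) and (C2) hold, $\alpha\ne0$ and $1<q<\infty$. Then*

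$$
\inf_{\hat G}\sup_{G\in\mathcal G_q}\mathbb E\,\mathcal W(\hat G,G)=(\log n)^{-\min(1,\theta)+o(1)},
$$

*and the estimator (3) attains this exponent.*

For Gaussian covariates, $\theta<1$ exactly when $|\alpha|>\pi$, that is, when the rarer outcome has baseline probability below about $4.1\%$. At a baseline probability of $1.7\%$, we have $\theta\approx0.92$ for Gaussian covariates and $\theta\approx0.42$ for bounded covariates.

### 3.2 Theory for Bounded Effects

We next ask whether bounding the coefficients removes the difficulty. Let

$$
\mathcal A=\Big\{\alpha\in\mathbb R:\ \inf_{r\ge1}|a_r|^{1/r}>0\Big\}.
$$

**Theorem 3.** *Suppose that (C1)–(C3) hold with $\kappa=\infty$.*

*(a) $\mathcal R_n(\mathcal G_\infty)=O(n^{-c})$ for some $c>0$ if and only if $\alpha\in\mathcal A$. In that case the estimator (3) has polynomial regret.*

*(b) If $a_r=0$, then $\mathcal R_n(\mathcal G_\infty)\ge c(\log n)^{-2r}$ for large $n$. Over the members of $\mathcal G_\infty$ with at most $K$ atoms, where $K>r$ is fixed, the minimax regret is at least $cn^{-r/K}$ for large $n$.*

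*(c) The set $\mathcal A$ has full Lebesgue measure but is meagre. The intercepts covered by (b) are dense in $\mathbb R$.*

Thus the nonvanishing derivative condition of Fox et al. (2012) is not enough for polynomial regret. Moreover, no polynomial rate holds uniformly over any interval of intercepts.

### 3.3 Theory with a Common Covariate

Now replace $\alpha$ by $\alpha+\gamma V$ in (1)–(3). Here $V$ is a bounded observed scalar shared by both days, and $(V,X,X')$ is independent of $\beta$. In (3), let $(\alpha,\gamma)$ range over a compact set containing the true value.

**(C4)** We have $\gamma\ne0$. The law of $(V,X)$ is at least a constant times the product of Lebesgue measure on a nondegenerate interval and the measure in (C2).

**Theorem 4.** *Suppose that (C1) and (C4) hold. For every $\alpha\in\mathbb R$ and $q>0$, the estimator (3) satisfies $\sup_{G\in\mathcal G_q}\mathbb E\operatorname{Reg}(\hat h)\le Cn^{-c}$ for some $c>0$.*

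## 4 Discussion

Under the conditions of Theorem 1, a good fit to the population risk gives only logarithmic control of individual predictions. A change of design helps more than a larger cohort. Theorem 4 gives one such change, provided that a covariate such as age can be assumed to have a common effect.

Another is a second outcome. If $m$ subjects have two outcomes, add the squared residuals of $Y'$ and $YY'$ to (3). The first step of Lemma 4 and inequality (7) then give regret $O(m^{-1/4})$. In the worst case, a power of $\log n$ subjects observed twice are therefore more informative than $n$ subjects observed once.

Several questions remain. Our upper bounds need a fixed spline dimension and covariate density near the origin. The estimator uses $q$ and $R$, and we give no computational guarantee for it. We have not removed the $o(1)$ terms or found the best polynomial exponents in Theorems 3 and 4.

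## Supplementary Materials

### S1 Preliminary Lemmas

Replacing $(Y,Y',\alpha,\beta)$ by $(1-Y,1-Y',-\alpha,-\beta)$, we may assume $\alpha\le0$. Put

$$
k(u)=\sigma(\alpha+u)-\sigma(\alpha),\qquad q_0=\min(q,1)/3.
$$

For a function $F$ on the line and $\nu\in\{0,1\}$, write $F_\nu(t)=F(t)+(-1)^\nu F(-t)$. Our Mellin transform is $\mathcal M[F](s)=\int_0^\infty F(t)t^{-s-1}dt$. It turns $t\partial_t$ into multiplication by $s$. Throughout, $\tau=\operatorname{Im}s$. The link between Mellin zeros and uniqueness for the logistic kernel goes back to Salem (1953).

We use the two-constants theorem in the following form. If a holomorphic function is bounded by $C$ on a fixed domain and by $\varepsilon$ on a fixed segment in it, then it is $O(\varepsilon^c)$ on each fixed compact subset.

The poles of $k$ are $\zeta=|\alpha|+i\pi(2m+1)$, $m\in\mathbb Z$, and its partial fraction expansion is

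$$
k(u)=-\sum_\zeta\frac1\zeta\,\frac{u}{\zeta-u}. \tag{5}
$$

The pole $\zeta_0=|\alpha|+i\pi$ has argument $\varphi$. For every $\varphi'<\varphi$, the function $k$ is holomorphic and bounded on the two sectors $|\arg(\pm u)|\le\varphi'$. Expanding (5) at zero gives $a_r=-\sum_\zeta\zeta^{-r-1}$. Hence $|a_r|\le C\pi^{-r}$ and, locally uniformly in $\alpha$,

$$
-\tfrac12\rho_0^{r+1}a_r=\cos\{(r+1)\varphi\}+O\{(\rho_0/\rho_1)^r\}. \tag{6}
$$

Also, $a_r$ and $a_{r-1}$ never vanish together. Indeed, $\sigma^{(r)}=P_r(\sigma)$ with $P_1(y)=y(1-y)$ and $P_{r+1}=y(1-y)P_r'$. By Rolle's theorem and induction, $P_r$ has $r+1$ simple zeros in $[0,1]$.

**Lemma 1.** *Let $\alpha<0$. Define $K_\pm=\mathcal M[k(\pm\,\cdot)]$ and $M_\nu=K_++(-1)^\nu K_-$ on $0<\operatorname{Re}s<1$. These functions extend meromorphically to $\operatorname{Re}s>-1$, with*

$$
M_0(s)=\frac{2\pi D_0(s)}{\sin(\pi s/2)},\qquad M_1(s)=\frac{2\pi D_1(s)}{\cos(\pi s/2)}.
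$$

*The residue of $M_\nu$ at a positive integer $r\equiv\nu\pmod2$ is $-2a_r$. In each closed vertical strip in $\operatorname{Re}s>-1$, we have $|M_\nu(s)|\asymp e^{-\varphi|\tau|}$ for large $|\tau|$. On each vertical line in $\operatorname{Re}s>0$, we have $|K_+(s)|\asymp e^{-\varphi|\tau|}$ and $K_-(s)=O(e^{-\pi|\tau|/2})$ for large $|\tau|$. The minimum in (4) exists and is at least $\min(q,2)$.*

*Proof.* Integrate (5) term by term, using $\int_0^\infty u^{-s}(u+w)^{-1}du=\pi w^{-s}/\sin\pi s$. This gives

$$
K_\pm(s)=\mp\frac{2\pi}{\sin\pi s}\sum_{m\ge0}\rho_m^{-s-1}\cos\{(s+1)(\pi/2\pm\psi_m)\}.
$$

The formulas for $M_\nu$ follow by addition. The estimates for $K_\pm$ follow because $\psi_m$ is positive and strictly decreasing. The residues are obtained by subtracting Taylor polynomials of $k_\nu$ on $(0,1)$.

Compare $\sum_{m\ge1}\{\pi(2m+1)\pm i|\alpha|\}^{-s-1}$ with the corresponding integral over $m\in[1,\infty)$. This continues the sum to $\operatorname{Re}s>-1$ and bounds it by $C|\tau|e^{\psi_1|\tau|}$ in each strip, for large $|\tau|$. Thus the term $m=0$ dominates $D_\nu$, which gives the estimate for $M_\nu$.

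In particular, each strip contains finitely many zeros. For real $s\to\infty$, the function $\rho_0^{s+1}D_1(s)=\cos\{(s+1)\psi_0\}+o(1)$ changes sign infinitely often. Hence the minimum exists. It is at least $\min(q,2)$ because $a_1>0$. ∎

**Lemma 2.** *Let $F$ be holomorphic with $|F|\le B$ on $|\arg t|<\pi/(2p)$, where $p\ge1$. If $|F|\le Be^{-N}$ on $(0,T]$, then throughout the sector*

$$
|F(t)|\le B\exp\Big\{-\frac{4N}{\pi^2}\,\frac{\cos(p\arg t)}{1+(|t|/T)^p}\Big\}.
$$

*Proof.* The map $w=(t/T)^p$ takes the sector onto the right half-plane. Let

$$
\Pi(w)=\int_0^1\log\Big|\frac{w+r}{w-r}\Big|\,\frac{dr}r.
$$

This function is harmonic off $(0,1]$, lies in $[0,\pi^2/2]$, and tends to zero at nonzero points of the imaginary axis. The maximum principle for subharmonic functions bounded above gives $\log|F/B|\le-2N\Pi/\pi^2$. The logarithm in the integrand is at least $2r\operatorname{Re}w/(|w|+r)^2$. Therefore $\Pi(w)\ge2\cos(\arg w)/(1+|w|)$. ∎

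We now reduce regret to a Cauchy transform. Put

$$
\mathcal E(x,x')=|\hat g-g|(x,x')+|\hat f-f|(x)+|\hat f-f|(x').
$$

At $y=1$, (2) gives $f(\hat h-h)=\hat g-g-\hat h(\hat f-f)$, so $f|\hat h-h|\le\mathcal E$. Similarly, $(1-f)|\hat h-h|\le\mathcal E$ at $y=0$. Moreover, $f(1-f)\ge ce^{-C|x|}$ because $G(|\beta|\le2^{1/q}R)\ge1/2$. Taking expectations over $(X,X')$, we obtain

$$
\operatorname{Reg}(\hat h)\le\min\big\{C\,\mathbb E(e^{C|X|}\mathcal E^2),\ 2\,\mathbb E\,\mathcal E\big\}. \tag{7}
$$

Let $\Delta=\hat G-G$ and $\Omega=\{\omega:|\omega|\le2,\ |\operatorname{Im}\omega|\ge\tfrac12\sin\varphi\}$. Define

$$
\mathcal S(\Lambda)=\sup_{\omega\in\Omega,\ |y|\le\Lambda}\Big|\int\frac{d\Delta(\beta)}{\omega-y^T\beta}\Big|.
$$

**Lemma 3.** *Let $G,\hat G\in\mathcal G_q$, fix $\eta\in(0,1)$, and put $\Lambda=1+|x|+|x'|$. Then*

$$
\mathcal E(x,x')\le C\Lambda\,\mathcal S(\Lambda)^{1-\eta}+C|\hat\alpha-\alpha|.
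$$

*Proof.* Since $\sigma$ is Lipschitz, it suffices to treat $\hat\alpha=\alpha$. For poles $\zeta,\zeta'$, put $A_\zeta=x^T\beta/(\zeta-x^T\beta)$, and define $A'_{\zeta'}$ in the same way with $x'$.

Choose the sign in $(\omega,y)=\pm(\zeta,x)/|\zeta|$ so that $\operatorname{Im}\omega\ge\sin\varphi$. Then $1+A_\zeta=\omega/(\omega-y^T\beta)$. Since $\Delta$ has total mass zero, $|\int A_\zeta\,d\Delta|\le\mathcal S(\Lambda)$.

Define $(\omega',y')$ likewise, and let $(\omega_\lambda,y_\lambda)=\lambda(\omega,y)+(1-\lambda)(\omega',y')$. Feynman's identity reads

$$
\frac1{(\omega-y^T\beta)(\omega'-y'^T\beta)}=\int_0^1\frac{d\lambda}{(\omega_\lambda-y_\lambda^T\beta)^2}.
$$

Cauchy's estimate on the disc of radius $\frac12\sin\varphi$ about $\omega_\lambda$ now gives $|\int A_\zeta A'_{\zeta'}\,d\Delta|\le C\mathcal S(\Lambda)$.

We also have $|A_\zeta|\le C(\Lambda|\beta|/|\zeta|)^{q_0}$ and $\int|\beta|^{2q_0}d|\Delta|\le C$. Taking a weighted geometric mean of the two bounds yields

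$$
\Big|\int A_\zeta A'_{\zeta'}\,d\Delta\Big|\le C\Lambda\,\mathcal S(\Lambda)^{1-\eta}|\zeta\zeta'|^{-\eta q_0},
$$

and similarly for a single factor. Summing in (5) bounds $\int k(x^T\beta)\,d\Delta$ and $\int k(x^T\beta)k(x'^T\beta)\,d\Delta$, and hence $\mathcal E$. ∎

**Lemma 4.** *Assume (C2). There is $c>0$ such that, with $N=c\log n$ and $T=c(\log n)^{1/\kappa}$, the following holds for large $n$ with probability at least $1-Cn^{-1/4}$:*

$$
|\hat\alpha-\alpha|\le e^{-N},\qquad\sup_{|x|\le T}\Big|\int k(x^T\beta)\,d\Delta\Big|\le e^{-N}.
$$

*Proof.* The functions $x\mapsto\sigma(\alpha+x^T\beta)$ form a bounded VC-subgraph class, so their Rademacher complexity is $O(n^{-1/2})$. Taking mixtures does not increase it. Symmetrization and contraction applied to (3) give $\mathbb E\|\hat f-f\|_{L^2(X)}^2\le Cn^{-1/2}$. Thus $\|\hat f-f\|_{L^2(X)}^2\le n^{-1/4}$ with the stated probability.

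Both $f$ and $\hat f$ are Hölder continuous of order $q_0$, with a uniform constant. If $|\hat f-f|=\delta$ at a point with $|x|\le T$, then $|\hat f-f|\ge\delta/2$ on a ball of radius $c\delta^{1/q_0}$ about it. When the constant in $T$ is small, (C2) gives $n^{-1/4}\ge c\delta^{2+d/q_0}n^{-1/8}$. Hence $\delta\le Cn^{-c}$.

Taking $x=0$ bounds $|\hat\alpha-\alpha|$. Finally, replace $\hat\alpha$ by $\alpha$ and decrease $c$. ∎

### S2 Stability of the Inverse Problem

For a signed measure $\mu$ on the line, write

$$
F(t)=\int k(bt)\,d\mu(b),\qquad S(w)=\int\frac b{w-b}\,d\mu(b). \tag{8}
$$

**Lemma 5.** *Let $\alpha<0$, and let $\mu$ be the difference of two distributions on $\mathbb R$ satisfying the tail bound of $\mathcal G_q$. Suppose that $|F|\le e^{-N}$ on $[-T,T]$, where $N\ge1$ and $c\le T\le N$. Fix $p>\pi/(2\varphi)$ and $\vartheta\in(0,\varphi)$, and put $W=TN^{1/p}$. For all $w$ at angular distance at least $\vartheta$ from the real axis:*

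*(a) $|S(w)|\le CW^{-\ell}(1+|w|^{-z})$ for each fixed $\ell\in(0,z)$;*

*(b) if $q>1$, then $|S(w)|\le C(|w|W)^{-\ell}$ for each fixed $\ell<1$ sufficiently close to $1$.*

*Proof.* **Step 1: Mellin representation.** Let $\mu_\nu(s)=\int_{b\ne0}\operatorname{sgn}(b)^\nu|b|^s\,d\mu$. It is holomorphic on $0<\operatorname{Re}s<q$ and bounded on closed substrips. By Fubini's theorem, $\mathcal M[F_\nu]=M_\nu\mu_\nu$ on $0<\operatorname{Re}s<\min(1,q)$. For $\ell_0$ in this range, Mellin inversion of $b/(w-b)$ gives

$$
S(w)=\frac1{4\pi i}\sum_\nu\int_{\operatorname{Re}s=\ell_0}U_\nu(s)\mu_\nu(s)\,ds,\qquad U_\nu(s)=-\pi\,\frac{(-w)^{-s}+(-1)^\nu w^{-s}}{\sin\pi s}. \tag{9}
$$

The poles of $U_\nu$ are simple and lie at the integers $j\equiv\nu\pmod2$, with residues of modulus $2|w|^{-j}$. Away from the integers, $|U_\nu(s)|\le C|w|^{-\operatorname{Re}s}e^{-\vartheta|\tau|}$.

Choose $\varphi-\vartheta<\varphi_3<\varphi_2<\varphi_1<\varphi$ with $\pi/(2\varphi_1)\le p$. Lemma 2, applied on $|\arg t|<\varphi_1$, gives a constant $c_1>0$ with

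$$
|F_\nu(t)|\le C\exp\big[-c_1N\min\{1,(T/|t|)^p\}\big],\qquad|\arg t|\le\varphi_2. \tag{10}
$$

**Step 2: proof of (b).** If $q>1$, then also $|F_\nu(t)|\le C|t|$. Rotating the ray of integration to angle $-\varphi_2\operatorname{sgn}\tau$ gives, on $\operatorname{Re}s=\ell$,

$$
|\mathcal M[F_\nu](s)|\le C(e^{-cN}+W^{-\ell})e^{-\varphi_2|\tau|}\le CW^{-\ell}e^{-\varphi_2|\tau|}.
$$

The last step uses $W\le N^2$. For $\ell$ close to $1$ the line contains no zero of $M_\nu$, so $|M_\nu|\ge ce^{-\varphi|\tau|}$ on it. Insert $\mu_\nu=\mathcal M[F_\nu]/M_\nu$ in (9) with $\ell_0=\ell$. The integral converges because $\varphi_2+\vartheta>\varphi$, which proves (b).

**Step 3: removing small $t$.** Fix an integer $L\ge q$. Let $P(s)=\prod(s-j)$, the product being over $1\le j\le L$ with $j\equiv\nu\pmod2$. Set

$$
t_0=e^{-c_1N/\{2(q+z)\}},\qquad\chi(t)=e^{-t_0/t},\qquad F^*=P(t\partial_t)\{(1-\chi)F_\nu\}.
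$$

We have $|1-\chi(t)|\le\min(2,t_0/|t|)$. Together with (10) and Cauchy's estimates on discs of radius $c|t|$, this gives $|F^*|\le Ce^{-cN}$ on $|\arg t|\le\varphi_3$.

We claim that also $|F^*(t)|\le C|t|^q$ there. It suffices to consider $|t|\le T/2$. The operator $P(u\partial_u)$ removes the Taylor terms of $k_\nu$ up to order $L$. Hence

$$
|P(t\partial_t)F_\nu(t)|\le C\int\min(1,|bt|^{L+1})\,d|\mu|\le C|t|^q.
$$

Since $|\chi(t)|\le C(|t|/t_0)^q$, Cauchy's estimates also give $|P(t\partial_t)(\chi F_\nu)|\le Ce^{-c_1N}(|t|/t_0)^q\le C|t|^q$. This proves the claim.

Rotating the ray of integration and using $|\chi(t)|\le e^{-ct_0/|t|}$, we obtain

$$
\begin{aligned}
|\mathcal M[F^*](s)|&\le Ce^{-cN}e^{-\varphi_3|\tau|},&&0<\operatorname{Re}s<q,\\
|\mathcal M[\chi F_\nu](s)|&\le C\big(e^{-c_1N}t_0^{-\operatorname{Re}s}+W^{-\operatorname{Re}s}\big)e^{-\varphi_3|\tau|}\le CW^{-\operatorname{Re}s}e^{-\varphi_3|\tau|},&&0<\operatorname{Re}s\le z.
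\end{aligned} \tag{11}
$$

Both transforms are holomorphic in these ranges, and the bounds are uniform on closed substrips. By analytic continuation,

$$
PM_\nu\mu_\nu=P\,\mathcal M[\chi F_\nu]+\mathcal M[F^*],\qquad0<\operatorname{Re}s<q. \tag{12}
$$

**Step 4: proof of (a).** By (4) and Lemma 1, we can choose positive nonintegers $\ell_1\le\ell_2$ with $\ell_1<\min(q,z)$ and $\ell<\ell_2<z$, such that $D_0D_1$ has no zero in $\ell_1\le\operatorname{Re}s<z$.

Take $\ell_0<\ell_1$ and move the contour in (9) to $\operatorname{Re}s=\ell_1$. At each pole $j$ that is crossed, $P(j)=0$ and $(PM_\nu)(j)=-2a_jP'(j)$. The latter is nonzero because $j<z$. Thus (11) and (12) give $|\mu_\nu(j)|\le Ce^{-cN}$, and the residue is $O(e^{-cN}|w|^{-j})$.

On the new line, write

$$
\mu_\nu=\frac{\mathcal M[\chi F_\nu]}{M_\nu}+\frac{\mathcal M[F^*]}{PM_\nu}.
$$

The second term contributes $O(e^{-cN}|w|^{-\ell_1})$. For the first, $U_\nu/M_\nu$ is holomorphic on $\ell_1\le\operatorname{Re}s\le\ell_2$, because the trigonometric factors in Lemma 1 cancel the poles of $U_\nu$. Moving its contour to $\operatorname{Re}s=\ell_2$ gives $O(W^{-\ell_2}|w|^{-\ell_2})$. These integrals converge, and the shift is justified, because $\varphi_3+\vartheta>\varphi$. Adding the contributions proves (a). ∎

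### S3 Upper Bounds in Theorems 1 and 2

We work on the event of Lemma 4. Its complement contributes $O(n^{-1/4})$, since both losses are bounded. Lemma 5 applies to $\mu=\hat G^u-G^u$, uniformly over unit vectors $u$, with $W\asymp(\log n)^{1/\kappa+1/p}$.

**Theorem 1.** For $y=|y|u\ne0$, we have $\int(\omega-y^T\beta)^{-1}d\Delta=\omega^{-1}S(\omega/|y|)$. Hence $\mathcal S(\Lambda)\le C\Lambda^zW^{-\ell}$ for $\Lambda\ge1$. By Lemma 3, (7) and (C1),

$$
\operatorname{Reg}(\hat h)\le CW^{-2\ell(1-\eta)}+Cn^{-c}.
$$

Let $\eta\downarrow0$, $\ell\uparrow z$ and $p\downarrow\pi/(2\varphi)$. ∎

**Theorem 2.** We have $W_1(\hat G^u,G^u)=\int_0^\infty\{|\mu(y,\infty)|+|\mu(-\infty,-y)|\}\,dy$. By reflection it suffices to bound the first term. Fix a small $\eta>0$, and set

$$
\delta=N^\eta\max(N^{-1},W^{-1}),\qquad y_0=\delta N^\eta,\qquad y_1=N^{1/(q-1)}.
$$

The range outside $[y_0,y_1]$ contributes at most $y_0+C/N$. For $y\in[y_0,y_1]$, put $\vartheta_y=\delta(1+1/y)$ and $w=ye^{i\vartheta_y}$. Note that $\vartheta_y\to0$ uniformly. Define

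$$
\Phi(w)=\int\log(1-b/w)\,d\mu(b)=-\int_1^\infty S(\lambda w)\,\frac{d\lambda}\lambda.
$$

Comparing the arguments of $1-b/w$ and $1-b/y$ gives

$$
\big|\operatorname{Im}\log(1-b/w)-\pi\mathbf 1\{b>y\}\big|\le C\min\Big\{1,\frac{\vartheta_y|b|}{|y-b|}\Big\}\le C\min\Big\{1,\frac{\delta(1+|b|)}{|y-b|}\Big\}+\frac{C\delta}y.
$$

Since $q>1$, integration in $y$ and $b$ yields

$$
\int_{y_0}^{y_1}|\mu(y,\infty)|\,dy\le C\delta\log N+\int_{y_0}^{y_1}|\Phi(w)|\,dy. \tag{13}
$$

To bound $S$ near the real axis, isolate the pole $\zeta_0$ in (5):

$$
S(\lambda w)=-\zeta_0F\Big(\frac{\zeta_0}{\lambda w}\Big)-\sum_{\zeta\ne\zeta_0}\frac{\zeta_0}\zeta\,S\Big(\frac{\zeta\lambda w}{\zeta_0}\Big).
$$

For $\zeta\ne\zeta_0$, the argument of $\zeta/\zeta_0$ lies in $[\psi_0-\psi_1,\psi_0]$ or in $[-\pi/2-\varphi,-2\varphi]$. The points in the sum therefore stay at a fixed angular distance from the real axis. By Lemma 5(b), the sum is $O\{(\lambda yW)^{-\ell}\}$.

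The point $t=\zeta_0/(\lambda w)$ has argument $\varphi-\vartheta_y$. On the sector of half-angle $\varphi-\vartheta_y/2$, we have $|F(t)|\le C\min(1,|t|)/\vartheta_y$. Lemma 2 on that sector gives, for large $N$,

$$
|F(t)|\le C\delta^{-1}\exp\big[-cN\vartheta_y\min\{1,(Ty)^p\}\big].
$$

Since $p>1$ and $Wy\ge1$,

$$
N\vartheta_y\min\{1,(Ty)^p\}\ge\min\{N\delta,\ \delta W(Wy)^{p-1}\}\ge N^\eta.
$$

The geometric mean of the two bounds on $F(t)$ is at most $C\delta^{-1}e^{-cN^\eta}(\lambda y)^{-1/2}$. Its contribution to (13) is $o(1/N)$. Altogether,

$$
\mathcal W(\hat G,G)\le C\big(\delta N^\eta+W^{-\ell}y_1^{1-\ell}\big).
$$

Let $\eta\downarrow0$, $\ell\uparrow1$ and $p\downarrow\pi/(2\varphi)$. ∎

### S4 Lower Bounds in Theorems 1 and 2

Let $\mu=\mu^+-\mu^-$ be a signed measure on $\mathbb R$ with total mass zero and total variation at most one. Form $G_\pm$ by placing $\mu^\pm$ on the line $\{bv:b\in\mathbb R\}$ and the remaining mass at the origin. Define $F$ by (8), and put

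$$
J(t,t')=\int k(bt)k(bt')\,d\mu(b).
$$

Write $\|\cdot\|_I$ for the norm of $L^2(I\times I)$.

**Lemma 6.** *Suppose that $n\,\mathbb EF(v^TX)^2\le C$. Then the error probabilities of any test between $G_+$ and $G_-$ sum to at least $c$. Under (C3), every predictor has expected regret at least*

$$
c\,\big(\|J\|_I-C\sup_I|F|\big)_+^2
$$

*under one of $G_\pm$.*

*Proof.* Both distributions have mass at least $1/2$ at the origin, so $c\le f_\pm\le1-c$. Also, $f_+(x)-f_-(x)=F(v^Tx)$. The Kullback–Leibler divergence between the two samples is therefore bounded, which proves the first claim.

With $t=v^Tx$ and $t'=v^Tx'$, we have $g_+-g_-=J(t,t')+\sigma(\alpha)\{F(t)+F(t')\}$. Thus $|h_+-h_-|(x,1,x')\ge|J(t,t')|-3\sup_I|F|$ for $t,t'\in I$. Le Cam's two-point inequality and (C3) give the second claim. ∎

**Theorem 1.** If $\alpha=0$, take $\mu=\frac12\delta_0-\frac14(\delta_R+\delta_{-R})$. Since $k$ is odd, $F\equiv0$ and $J=-\frac12k(Rt)k(Rt')$. Lemma 6 applies. Now let $\alpha<0$.

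**Step 1: a nearly invisible perturbation.** By (4) and Lemma 1, one of the following cases holds.

- Case A: $z$ is an integer with $a_z=0$. Put $\xi=z$ and choose $\nu\equiv z\pmod2$. Then $M_\nu$ is holomorphic at $\xi$.
- Case B: there are $\nu$ and $\xi$ with $\operatorname{Re}\xi=z\ge q$ and $M_\nu(\xi)=0$, and $\xi$ is not an integer congruent to $\nu$ modulo 2.

Fix $1<p<\pi/(2\varphi)$ and a noninteger $Z>\max(q,z)$. The strip $-1/2\le\operatorname{Re}s\le Z$ contains finitely many zeros of $M_\nu$, and they are symmetric under conjugation. We can therefore choose a real polynomial $Q$ for which

$$
\Theta(s)=\frac{Q(s)\,\Gamma(1+s/p)}{M_\nu(s)}
$$

has the following properties in that strip. It vanishes at every integer other than $\xi$. In Case A it is holomorphic and $\Theta(\xi)\ne0$. In Case B it has simple poles at $\xi$ and $\bar\xi$ and no other poles.

By Stirling's formula and Lemma 1, $\Theta$ decays exponentially in $|\tau|$, because $\pi/(2p)>\varphi$. For $0<\ell_0<\min(1,q)$, define the real function and the signed measure

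$$
m(b)=\frac1{2\pi i}\int_{\operatorname{Re}s=\ell_0}\Theta(s)b^{-s}\,ds\quad(b>0),\qquad\mu_*(db)=\operatorname{sgn}(b)^\nu\,m(|b|)\,\frac{db}{|b|}.
$$

Moving the contour to the edges of the strip shows that $|m(b)|\le C\min(b^{1/2},b^{-q})$. Hence $\mu_*$ is finite and nonzero, with $|\mu_*|(|b|>t)\le Ct^{-q}$. Its total mass is zero because $\Theta(0)=0$.

The function $F_*(t)=\int k(bt)\,d\mu_*$ has parity $\nu$ and Mellin transform $M_\nu\Theta=Q(s)\Gamma(1+s/p)$. For $t>0$ it therefore equals $Q(t\partial_t)\{pt^{-p}\exp(-t^{-p})\}$. Consequently,

$$
|F_*(t)|\le C\exp(-|t|^{-p}/2).
$$

For $W\ge1$, let $\mu$ be the image of $c_0\mu_*$ under $b\mapsto b/W$. For a small fixed $c_0$, it has total variation at most one and $G_\pm\in\mathcal G_q$. Choose $T=C(\log n)^{1/\kappa}$ with $\Pr(|X|>T)\le1/n$ and $I\subset[0,T]$. If

$$
W\ge W_0:=T(2\log n)^{1/p},
$$

then $F(t)=c_0F_*(t/W)$ satisfies $|F|\le C/n$ on $[-T,T]$. Thus Lemma 6 applies.

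**Step 2: the effect on prediction.** Define

$$
H(s;t,t')=\int_0^\infty\{k(bt)k(bt')+(-1)^\nu k(-bt)k(-bt')\}\,b^{-s-1}db.
$$

Subtracting Taylor polynomials on $(0,1)$ continues $H$ to $\operatorname{Re}s>0$. The continuation is real analytic in $(t,t')\in(0,\infty)^2$. It is bounded on closed vertical strips away from its poles, uniformly on $I\times I$. Its only possible poles are simple and lie at integers $r\equiv\nu\pmod2$, with residues $-2\Psi_r$, where

$$
\Psi_r(t,t')=\sum_{j=1}^{r-1}a_ja_{r-j}\,t^jt'^{\,r-j}. \tag{14}
$$

Insert the definition of $m$ in $J$ and move the contour to $\operatorname{Re}s=Z$. Uniformly on $I\times I$,

$$
J=\frac{c_0}{2\pi i}\int_{\operatorname{Re}s=\ell_0}H(s;t,t')\,\Theta(s)\,W^{-s}ds=\operatorname{Re}\{c_*W^{-\xi}\Psi(t,t')\}+O(W^{-Z}). \tag{15}
$$

Here $c_*\ne0$. We have $\Psi=\Psi_z$ in Case A and $\Psi=H(\xi;\cdot,\cdot)$ in Case B. If $\xi$ is real, so is $c_*\Psi$.

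**Step 3: $\Psi$ does not vanish identically on $I\times I$.** In Case A this follows from $a_1a_{z-1}\ne0$.

In Case B, suppose that it does. By analyticity it then vanishes on $(0,\infty)^2$. Take an integer $L>z$, and put $P(s)=\prod_{j=1}^L(s-j)$ and $\tilde k=P(u\partial_u)k$. Then $|\tilde k(u)|\le C\min(1,|u|^{L+1})$. Applying $P(t\partial_t)P(t'\partial_{t'})$ to $\Psi$ and setting $t'=1$ gives

$$
\int_0^\infty\{\tilde k(bt)\tilde k(b)+(-1)^\nu\tilde k(-bt)\tilde k(-b)\}\,b^{-\xi-1}db=0\qquad(t>0).
$$

Take the Mellin transform in $t$ on $\operatorname{Re}s=z/2$, where the double integral converges absolutely. For large $|\tau|$ we may cancel $P(s)P(\xi-s)$ and obtain

$$
K_+(s)K_+(\xi-s)+(-1)^\nu K_-(s)K_-(\xi-s)=0.
$$

By Lemma 1, the first product has exact order $e^{-2\varphi|\tau|}$ and the second is $O(e^{-\pi|\tau|})$. This contradicts $\varphi<\pi/2$.

**Step 4: conclusion.** If $\xi$ is real, take $W=W_0$. Otherwise, the mean of $\|\operatorname{Re}(c_*W^{-i\operatorname{Im}\xi}\Psi)\|_I^2$ over one period in $\log W$ is $|c_*|^2\|\Psi\|_I^2/2$. Choose $W\in[W_0,CW_0]$ at which it is at least this mean.

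In both cases (15) gives $\|J\|_I\ge cW^{-z}$ for large $n$. By Lemma 6,

$$
\mathcal R_n(\mathcal G_q)\ge c(\log n)^{-2z(1/\kappa+1/p)}.
$$

Let $p\uparrow\pi/(2\varphi)$. ∎

**Theorem 2.** Take any unit vector $v$ and use Step 1 with $W=W_0$. By scaling, $\mathcal W(G_+,G_-)\ge c/W$. The first claim of Lemma 6 then gives the lower bound $(\log n)^{-\theta-o(1)}$.

Next, let $\mu$ have alternating binomial weights, of total variation one, on $N+2$ equally spaced points of $[R/2,R]$. It annihilates polynomials of degree at most $N$. The functions $b\mapsto k(bt)$, $t\in\mathbb R$, are holomorphic and uniformly bounded on a fixed complex neighborhood of $[R/2,R]$. Polynomial approximation therefore gives $\sup_{\mathbb R}|F|\le Ce^{-cN}$.

The measures $\mu^\pm$ have mass $1/2$, and their supports are at distance at least $c/N$. Hence $\mathcal W(G_+,G_-)\ge c/N$. Taking $N=\lceil C\log n\rceil$ gives the lower bound $c/\log n$. ∎

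### S5 Proof of Theorem 3

**Sufficiency in (a).** Work on the event of Lemma 4, and let $m_r$ be the moments of $\hat G^u-G^u$. The function $F(t)=\sum_{r\ge1}a_rm_rt^r$ is bounded on $|t|<3/R$ and is $O(n^{-c})$ on a fixed real segment. The two-constants theorem and Cauchy's estimates give $|a_rm_r|\le Cn^{-c}R^r$. If $\alpha\in\mathcal A$, it follows that $|m_r|\le n^{-c}C^r$.

For bounded $y=|y|u$, the function $\int(\omega-y^T\beta)^{-1}d\Delta$ equals $\sum_{r\ge1}m_r|y|^r\omega^{-r-1}$ for large $|\omega|$, and so is $O(n^{-c})$ there. It is bounded by $2/|\operatorname{Im}\omega|$ off the real axis. The two-constants theorem in each half-plane gives $\mathcal S(\Lambda)\le Cn^{-c}$ for fixed $\Lambda$. Now apply Lemma 3 and (7).

**A moment construction.** We use the duality between moment matching and polynomial approximation, as in Lepski et al. (1999). Let $N\ge r\ge2$. By the Bernstein–Walsh inequality, a polynomial of degree at most $N$ that is bounded by one on $[-1,1]$ is bounded by $(|b|+\sqrt{1+|b|^2})^N\le e^{N|b|}$ on $\mathbb C$. By Cauchy's estimate, its $r$th coefficient has modulus at most $(eN/r)^r$.

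By the Hahn–Banach and Carathéodory theorems, there is a signed measure on $[-1,1]$ with at most $N+1$ atoms and total variation at most one, whose $r$th moment is $\{r/(eN)\}^r$ and whose other moments of orders $0,\dots,N$ vanish.

Let $T_1$ bound $|X|$ and $|X'|$, and put $b_0=\min(R,1/T_1)$. For $0<\varepsilon\le1$, let $\mu$ be the image of this measure under $b\mapsto\varepsilon b_0b$. Then $G_\pm\in\mathcal G_\infty$, and each has at most $N+1$ atoms. For $|t|,|t'|\le T_1$, Taylor expansion and (14) give

$$
|F(t)|\le|a_r|+C(\varepsilon/3)^{N+1},\qquad J=\Big(\frac{\varepsilon b_0r}{eN}\Big)^r\Psi_r+O\{(\varepsilon/3)^{N+1}\}, \tag{16}
$$

with constants independent of $r$ and $N$.

**Part (b).** If $a_r=0$, then $a_1a_{r-1}\ne0$, so $\|\Psi_r\|_I>0$. Apply Lemma 6 and (16), first with $\varepsilon=1$ and $N=\lceil\log n\rceil$, and then with $\varepsilon=n^{-1/(2K)}$ and $N=K-1$.

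**Necessity in (a).** Let $\alpha\notin\mathcal A$. By (b), we may assume that no $a_r$ vanishes. Then $|a_r|=e^{-\lambda r}$ with $\lambda\to\infty$ along a sequence $r\to\infty$. By (6), $\cos\{(r+1)\varphi\}\to0$ along this sequence. Hence $|\cos r\varphi|\to\sin\varphi>0$, and $|a_{r-1}|\ge c^r$.

Expanding in products of Legendre polynomials on $I$ shows that every coefficient of $\Psi_r$ is at most $C^r\|\Psi_r\|_I$ in modulus. Thus $\|\Psi_r\|_I\ge c^r$.

Take $\varepsilon=1$, $N=\lceil\lambda r\rceil$ and $n=\lceil e^N\rceil$. By (16), $|F|\le C/n$ and

$$
\|J\|_I\ge(c/\lambda)^r-C3^{-N}=n^{-o(1)}.
$$

Lemma 6 gives regret at least $n^{-o(1)}$ along this sequence, which excludes every polynomial rate.

**Part (c).** On a compact interval not containing zero, $\alpha\mapsto\varphi$ is a diffeomorphism. The set where $|\cos\{(r+1)\varphi\}|\le r^{-2}$ therefore has measure $O(r^{-2})$. By the Borel–Cantelli lemma and (6), almost every $\alpha$ satisfies $|a_r|\ge c^r$ for all large $r$. Each $a_r$ has finitely many real zeros, so $\mathcal A$ has full measure.

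By (6), $a_r$ changes sign in any given interval once $r$ is large. Hence the zeros of the $a_r$ are dense. Finally, $\mathcal A$ is the union over $j\ge1$ of the closed sets $\{\alpha:|a_r|\ge j^{-r}\text{ for all }r\}$. Each of these misses the dense set of zeros, so $\mathcal A$ is meagre. ∎

### S6 Proof of Theorem 4

The proof of Lemma 4 applies to the covariate $(V,X)$. Evaluating at $x=0$ and at two values of $V$ gives $|\hat\alpha-\alpha|+|\hat\gamma-\gamma|\le Cn^{-c}$. Since $\gamma\ne0$, the function

$$
\mathcal D(a,x)=\int\sigma(a+x^T\beta)\,d\Delta
$$

is $O(n^{-c})$ for $|x|\le T$ and $a$ in a fixed nondegenerate real interval. It is holomorphic and bounded on $|\operatorname{Im}a|<3\pi/4$. The two-constants theorem gives $\mathcal D(i\pi/2,x)=O(n^{-c})$ for $|x|\le T$.

At this complex intercept the kernel can be inverted by Möbius inversion, a classical device for integral equations of this type (see Chen, 1990). Put

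$$
k_*(u)=\sigma(i\pi/2+u)-\sigma(i\pi/2),\qquad e_*(u)=\frac1{u-i\pi/2}+\frac1{i\pi/2}.
$$

The poles of $k_*$ are $i\pi j/2$ with $j\in1+4\mathbb Z$, and its partial fraction expansion is $k_*(u)=\sum_jj^{-1}e_*(u/j)$. The map $j\mapsto|j|$ identifies $1+4\mathbb Z$ multiplicatively with the odd positive integers. Writing $\operatorname{Mob}$ for the Möbius function, we obtain

$$
e_*(u)=\sum_{j\in1+4\mathbb Z}\operatorname{Mob}(|j|)\,j^{-1}k_*(u/j).
$$

The rearrangement is valid because $|e_*(u)|\le C|u|$ for real $u$. Since $|k_*(u)|\le C|u|^{q_0}$, integration against $\Delta$ gives, for $|x|\le T$,

$$
\Big|\int\frac{d\Delta}{i\pi/2-x^T\beta}\Big|\le C\sum_j\frac1{|j|}\min\{n^{-c},(T/|j|)^{q_0}\}\le Cn^{-c}.
$$

By (C1), we can fix $A\ge1$ with $\Pr(1+|X|+|X'|>AT)\le Cn^{-c}$. For $|y|\le AT$, rescaling the last bound shows that $\int(\omega-y^T\beta)^{-1}d\Delta=O(n^{-c})$ on the segment $\omega\in i[A\pi/2,A\pi]$. The two-constants theorem and complex conjugation give $\mathcal S(AT)\le Cn^{-c}$.

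Here $\Omega$ is defined with the smallest value of $\varphi$ over the bounded range of $\alpha+\gamma V$. With this choice, the proof of Lemma 3 holds uniformly in $V$. That lemma, the bound $\mathcal E\le3$ and the second inequality in (7) complete the proof. ∎
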